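# A SHARP DIMENSION THRESHOLD FOR THE BOOTSTRAP VARIANCE IN MEDIAN AND LEAST SQUARES REGRESSION WITH CONTINUOUS REGRESSORS

Claude

*Autonomous unpublished manuscript*

Ghosh, Parr, Singh and Babu (1984) showed that rare resamples can ruin the bootstrap variance of the sample median, but only under extremely heavy tails. We study the same question for the pairs bootstrap in median, quantile, Huber and least squares regression, with $p/n\to\kappa\in(0,1-e^{-1})$. The regressors satisfy a small ball condition and a norm bound. The errors are iid, independent of the regressors, and have a finite moment of some positive order (order two for least squares). There is a threshold $\kappa_c\approx0.2987$ which depends on neither the loss, the design nor the error law. Below it the exact bootstrap covariance matrix has trace bounded in probability. Above it the bootstrap variance of any given contrast diverges at an explicit exponential rate, even for bounded errors and regressors. For Gaussian regressors and square integrable errors, the divergent variance, suitably normalized, converges in law to $1/\chi_1^2$. We also find the exponential number of replications at which a Monte Carlo bootstrap begins to diverge, and give a simple repair.

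**1. Introduction and notation.** Let $Y_i=x_i^\top\beta+\varepsilon_i$, $i=1,\dots,n$, where $x_i\in\mathbb R^p$ and $p/n\to\kappa\in(0,1-e^{-1})$. The errors are iid with a fixed nondegenerate law. They are independent of the matrix $X$, whose rows $x_i^\top$ are iid. After a linear change of coordinates, $Ex_1x_1^\top$ is the identity. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and "w.h.p." for "with probability tending to one." Two conditions are assumed throughout.

(A) There is a constant $K$ such that $\|X\|\le K\sqrt n$ w.h.p., and $P(|\Pi x_1|\le y)\le Ky^k$ for all $y>0$ and all orthogonal projections $\Pi$ of rank $k=1$ or $2$.

(B) Either the loss $\rho$ is convex and Lipschitz, $\rho(0)=0<\rho(y)$ for $y\ne0$, and $E|\varepsilon_1|^\alpha<\infty$ for some $\alpha>0$; or $\rho(y)=y^2$ and this moment condition holds with $\alpha=2$.

Condition (A) holds for iid standardized coordinates with a fixed bounded density and a fourth moment (Rudelson and Vershynin, 2015; Yin, Bai and Krishnaiah, 1988). It also holds for isotropic log-concave regressors, with or without an intercept. There the norm bound is due to Adamczak et al. (2010), and the one- and two-dimensional marginal densities have a universal exponential envelope. Condition (B) covers median, quantile, Huber and least squares regression.

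The pairs bootstrap draws $n$ pairs $(x_i,Y_i)$ with replacement. Let $w_i$ count the draws of pair $i$, let $S=\{i:w_i>0\}$, and let $\beta^*$ minimize $\sum_iw_i\rho(Y_i-x_i^\top\beta^*)$. Ties are broken by least weighted residual sum of squares. The fit is identified only if $|S|\ge p$, which holds w.h.p. because $|S|/n\to1-e^{-1}$. With a star denoting conditioning on the data, put

$$V=\operatorname{Cov}_*(\beta^*\mid |S|\ge p),\qquad V^\circ=\operatorname{Cov}_*(\beta^*\mid |S|>p).$$

Thus $V$ is the bootstrap covariance estimator, while $V^\circ$ also omits the *saturated* resamples, those with $|S|=p$. We write $V_B$ and $V_B^\circ$ for the same quantities under the empirical distribution of $B$ independent resamples. The value $B=\infty$ stands for the exact bootstrap.

For the sample median, under the usual density condition, Ghosh, Parr, Singh and Babu (1984) proved that the bootstrap variance is consistent if some moment is finite, and gave an example in which it diverges. Babu (1986) weakened their condition. In fixed dimension, later work controls rare resamples by truncation or by restricting the parameter space (Shao, 1992; Gonçalves and White, 2005; Kato, 2011). Hahn and Liao (2021) showed that without such control the bootstrap standard error may be conservative.

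For $p/n\to\kappa>0$, El Karoui and Purdom (2018) studied least squares with Gaussian regressors, using independent weights as a model for the $w_i$. With Poisson weights, their formula for $n$ times the expected bootstrap variance of a coefficient is $r(\kappa)E\varepsilon_1^2$, where

$$r(\kappa)=\frac1{\kappa-E\ell^2}-\frac1{\kappa(1-\kappa)},\qquad \ell=\frac{\lambda N}{1+\lambda N}. \tag{1.1}$$

Here $N$ is Poisson with mean one and $\lambda$ solves $E\ell=\kappa$. They found that this overstates the true variance, but it is finite for all $\kappa<1-e^{-1}$. Clarté et al. (2024) treat ridge-penalized estimators, and Bellec and Koriyama (2024) treat subsampling.

These results describe typical resamples. One may ask whether typical resamples determine $V$ when the tails are light. They do so on less than half of the range of $\kappa$. Let $t=t(\kappa)>0$ solve $(1-e^{-t})/t=\kappa$, and define

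$$H(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa),$$

$$I(\kappa)=1+\log t-\kappa\log(e^t-1)-H(\kappa),\qquad \Gamma(\kappa)=H(\kappa)-I(\kappa).$$

Under (A) and (B), Theorem 1 shows that $V$ is bounded in probability when $\Gamma(\kappa)<0$ and grows like $e^{n\Gamma(\kappa)}$ when $\Gamma(\kappa)>0$. The sign changes at $\kappa_c\approx0.2987$. For Gaussian regressors and square integrable errors, Theorem 2 gives the limit law of the divergent term.

EXAMPLE. Let the regressors and errors be standard normal, and let $p=n/2$. For both median regression and least squares, Theorem 2 gives

$$ne^{-n\Gamma(1/2)}V_{11}\to A/\chi^2_1\quad\text{in law},$$

with $\Gamma(1/2)\approx0.60$ and $A\approx0.53$. The true variance of the least squares coefficient is asymptotic to $2/n$.

The cause is as follows. A saturated resample is fitted exactly, whatever the loss. Such resamples have probability about $e^{-nI}$ and produce $M=\binom np$ different fits. The largest fit turns out to be of order $M$, so their mean square is also of order $M\approx e^{nH}$.

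The size of the largest fit is tied to the least singular value among all $p\times p$ submatrices of $X$, a quantity which also arises in phase retrieval (Balan and Wang, 2015). To our recollection its exponential order for Gaussian matrices was found by Shmalo (2026); we neither use nor claim that result. Our Poisson approximation follows the factorial moment approach to number partitioning and local energy statistics (Borgs, Chayes and Pittel, 2001; Bovier and Kurkova, 2006). The net and leave-one-out arguments are standard tools of random matrix theory.

**2. The main result.** By equivariance we take $\beta=0$. The letter $c$ denotes a nonrandom unit vector in $\mathbb R^p$, and $C$ denotes constants not depending on $n$. For $|S|\ge p$, let $d(S)$ be the least singular value of the submatrix $X_S$ with rows in $S$. By (A), any $p$ rows are a.s. linearly independent. The letter $h$ always denotes a set of $p$ indices, and $\beta_h=X_h^{-1}\varepsilon_h$. If $S=h$, then $\beta^*=\beta_h$. Put $q=P_*(|S|=p)$.

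Five lemmas precede the theorem. The first is classical, apart from its last sentence.

LEMMA 1. *As $n\to\infty$,*

$$M\sim\frac{e^{nH(p/n)}}{\{2\pi n\kappa(1-\kappa)\}^{1/2}},\qquad q\sim\frac{e^{-nI(p/n)}}{\{2\pi n\kappa(1-\kappa)(1+t-1/\kappa)\}^{1/2}}.$$

*On $(0,1-e^{-1})$ we have $I>0$, and $\Gamma$ has exactly one zero $\kappa_c$, at which it changes from negative to positive.*

PROOF. The first relation is Stirling's formula. Let $t_n=t(p/n)$, and let $\xi_j$ be iid Poisson$(t_n)$ variables conditioned to be positive. They have mean $n/p$ and variance $(n/p)(1+t_n-n/p)$. Summing multinomial probabilities gives

$$P_*(S=h)=\frac{n!}{n^n}\,\frac{(e^{t_n}-1)^p}{t_n^n}\,P(\xi_1+\dots+\xi_p=n).$$

The local limit theorem, which is uniform for $t_n$ in compact subsets of $(0,\infty)$, gives the second relation.

On the stated interval $t>1$ and $I'=-\log\{1+(t-1)e^t\}<0$. Also $I(0+)=\infty$ and $I(1-e^{-1})=0$. Hence $\Gamma$ increases strictly from $-\infty$ on $(0,1/2]$. On $[1/2,1-e^{-1})$ we have $H>0.65$ and $I\le I(1/2)<0.1$. ∎

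LEMMA 2. *W.h.p., $d(h)^{-1}\le4^n$ for all $h$ and $d(S)^{-2}\le4^n$ for all $|S|>p$. For each such $h$ and $S$,*

$$E\min\{d(h)^{-1},4^n\}\le Cn^3,\qquad E\min\{d(S)^{-2},4^n\}\le Cn^5.$$

PROOF. Let $|S|=p-1+j$, where $j=1$ or $2$, and suppose that $|X_Sv|\le y$ for a unit vector $v$. Project the rows on $v^\perp$, and choose the set $T\subset S$ of $p-1$ projected rows spanning the greatest volume. By Cramer's rule, each other projected row is a combination of these with coefficients in $[-1,1]$. So each of the $j$ rows in $S\setminus T$ lies within $py$ of the span of the rows in $T$.

For fixed $T$ this event has probability at most $(Kpy)^j$. There are at most $n^j$ choices of $T$, so

$$P(d(S)\le y)\le(Kn^2y)^j .$$

Since $d(S)$ increases with $S$, the claims follow by a union bound over at most $2^n$ sets and by integration. ∎

LEMMA 3. *For each $\kappa'\in(\kappa,1)$ there is $\eta>0$ such that w.h.p. $\sum_{i\in S}|x_i^\top v|\ge\eta n$ for all unit vectors $v$ and all $|S|\ge\kappa'n$. In particular, $d(S)\ge\eta\sqrt n$ for these $S$.*

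PROOF. Fix $\kappa''\in(\kappa,\kappa')$ and put $L=2K/(\kappa'-\kappa'')$. Take a $\tau$-net of the unit sphere with at most $(3/\tau)^p$ points. The probability that some net point has $|x_i^\top v|\le L\tau$ for at least $\kappa''n$ indices is at most $(3/\tau)^p2^n(KL\tau)^{\kappa''n}$. This tends to zero for a small fixed $\tau$.

Outside this event the sum is at least $2K\tau n$ at every net point. Passing to an arbitrary unit vector costs at most $\tau\sqrt n\|X\|\le K\tau n$. ∎

The next lemma shows that unsaturated resamples do no harm.

LEMMA 4. *Fix $\kappa'\in(\kappa,1-e^{-1})$. Then w.h.p.*

$$|\beta^*|\le Cn^{1+1/\alpha}/d(S)\quad\text{whenever }|S|\ge p, \tag{2.1}$$

$$E_*[|\beta^*|^2;\ p<|S|<\kappa'n]\le e^{-n/C}. \tag{2.2}$$

*Moreover,*

$$E_*[|\beta^*|^4;\ |S|\ge\kappa'n]=O_p(1). \tag{2.3}$$

PROOF. The moment condition gives $\max|\varepsilon_i|\le n^{1/\alpha}$ w.h.p. For least squares, $\sum w_i(x_i^\top\beta^*)^2\le\sum w_i\varepsilon_i^2$. A loss in (B) with Lipschitz constant $L$ satisfies $a(|y|-1)\le\rho(y)\le L|y|$ for some $a>0$, and we compare the criterion at $\beta^*$ and at $0$. In either case,

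$$\sum_iw_i|x_i^\top\beta^*|\le Cn(1+\max|\varepsilon_i|),$$

which gives (2.1).

By the bounded differences inequality, $P_*(|S|<\kappa'n)$ is exponentially small. Since $S$ is independent of the data, (2.2) follows from (2.1), Lemma 2 and Markov's inequality.

Now let $|S|\ge\kappa'n$. For least squares, Lemma 3 gives $|\beta^*|^2\le Cn^{-1}\sum w_i\varepsilon_i^2$. Then (2.3) follows from $E_*(\sum w_i\varepsilon_i^2)^2\le2(\sum\varepsilon_i^2)^2$.

For a Lipschitz loss, put $J=\{i:|\varepsilon_i|>R\}$. The difference $\rho(\varepsilon_i-y)-\rho(\varepsilon_i)$ is at least $a|y|-C_R$ for $i\notin J$, and at least $-L|y|$ for $i\in J$. Hence, by Lemma 3,

$$0\ge a\eta n|\beta^*|-(a+L)K\sqrt n\,\Big(\sum_{i\in J}w_i^2\Big)^{1/2}|\beta^*|-C_Rn .$$

So there is $\theta>0$, not depending on $R$, such that $\sum_Jw_i^2\le\theta n$ implies $|\beta^*|\le C$. Choose $R$ so that $|J|\le\theta n/4$ w.h.p.

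The $w_i$ are distributed as iid Poisson(1) variables conditioned on an event of probability at least $1/(e\sqrt n)$. These variables have second moment 2 and all moments finite. Moment bounds for independent sums therefore give $P_*(\sum_Jw_i^2>\theta n)=O(n^{-k})$ for every $k$. On this exceptional event, (2.1) and Lemma 3 bound $|\beta^*|$ by a fixed power of $n$. This proves (2.3). ∎

We next show that the saturated fits have tails as heavy as Cauchy tails, on the exponential scale, all the way out to $M$.

LEMMA 5. *Let $s,\theta>0$ and $s+\theta<H(\kappa)$. Then w.h.p. at least $Me^{-n(s+\theta)}$ of the sets $h$ satisfy $|c^\top\beta_h|\ge e^{ns}$.*

PROOF. Reserve $\lfloor\sqrt n\rfloor$ disjoint pairs of observations, and call the rest the main sample. The main sample has $Me^{o(n)}$ subsets $T$ of size $p-2$. For $\delta<1/2$, each $T$ has at most $e^{2nH(\delta)}$ such subsets $T'$ with $|T\setminus T'|<\delta n$. So, for small $\delta$, greedy selection gives a nonrandom family $\mathcal T$ with $|\mathcal T|\ge Me^{-n\theta/2}$ and $|T\setminus T'|\ge\delta n$ for distinct members. Let $\Pi_T$ project on the plane orthogonal to the rows in $T$. We need two properties of the main sample.

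First, the planes are separated. Let $v,v'$ be unit vectors in the planes of distinct $T,T'\in\mathcal T$. By Lemma 3 with $\kappa'=\kappa+\delta/2$, w.h.p.

$$\eta\sqrt n\le|X_{T\cup T'}v|=|X_{T'}(v-yv')|\le K\sqrt n\,|v-yv'| \tag{2.4}$$

for all such $T,T',v,v'$ and all real $y$.

Second, most planes are not too nearly orthogonal to $c$. Write $c=\sum_{i\in T}a_ix_i+\Pi_Tc$. If $|\Pi_Tc|<n^{-3}$ and $\|X\|\le K\sqrt n$, then $|a_i|\ge1/(2Kn)$ for some $i$. That $x_i$ lies within $2Kn^{-2}$ of the span of $c$ and the other rows in $T$. By (A), this has probability $O(1/n)$. Hence w.h.p. the family $\mathcal T_0=\{T\in\mathcal T:|\Pi_Tc|\ge n^{-3}\}$ contains at least half of $\mathcal T$.

Condition on a main sample with these two properties, and consider one reserved pair, with regressors $x,x'$. For $T\in\mathcal T_0$, let $v_T$ and $z_T$ be unit vectors in the plane of $T$ which are orthogonal to $x$ and to $c$, respectively. Put

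$$G_T=\{y\in\mathbb R^p:\ |\Pi_Ty|\le2,\ |z_T^\top y|\ge1/(4K)\}.$$

Markov's inequality and (A) give $P(x\in G_T)\ge1/4$. For $x\in G_T$,

$$|c^\top v_T|=|\Pi_Tc|\,|z_T^\top x|/|\Pi_Tx|\ge n^{-3}/(8K).$$

Divide the lines through the origin of the plane into $L=\lceil n^4e^{ns}\rceil$ sectors of angle $\pi/L$. Let $A_T$ be the event that $x,x'\in G_T$ and that their projections fall in the same sector. Since $x$ and $x'$ are iid, the Cauchy–Schwarz inequality gives $P(A_T)\ge1/(16L)$. On $A_T$ we have $|v_T^\top x'|\le2\pi/L$.

By (2.4), the event $A_T\cap A_{T'}$ forces the projection of $x'$ on the span of $v_T$ and $v_{T'}$ to have length at most $C/L$. Conditioning on $x$ and using (A), we get

$$P(A_T\cap A_{T'})\le C/L^2,\qquad T\ne T'.$$

Let $h$ consist of $T$ and the reserved pair. Then $c^\top\beta_h$ is an affine function of the error attached to $x'$, with slope $c^\top v_T/v_T^\top x'$. On $A_T$ this slope is at least $ne^{ns}/(16\pi K)$ in absolute value. As the error law is nondegenerate, there is $\eta_1>0$ with $P(|\varepsilon_1-y|\ge\eta_1)\ge\eta_1$ for all $y$. So for large $n$ the event $A_T\cap\{|c^\top\beta_h|\ge e^{ns}\}$ has probability at least $\eta_1/(16L)$.

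Let $U$ count the $T\in\mathcal T_0$ for which this event occurs. Then

$$EU\ge\eta_1|\mathcal T_0|/(16L)\to\infty,\qquad EU^2\le EU+C|\mathcal T_0|^2/L^2\le C(EU)^2.$$

By the Paley–Zygmund inequality, $U\ge EU/2\ge Me^{-n(s+\theta)}$ with probability bounded away from zero. Given the main sample, the reserved pairs are independent trials, so w.h.p. one of them succeeds. ∎

The main result now follows.

THEOREM 1. *Assume* (A) *and* (B)*, and let $p/n\to\kappa\in(0,1-e^{-1})$. Let $B\to\infty$ with $n^{-1}\log B\to b\in[0,\infty]$, the value $B=\infty$ being allowed. Put*

$$\gamma=\min\{\Gamma(\kappa),\ b-2I(\kappa)\}.$$

(i) *In all cases, $\operatorname{tr}V_B^\circ=O_p(1)$.*

(ii) *If $\gamma<0$, then $\|V_B-V_B^\circ\|\le e^{-n/C}$ w.h.p., and $\operatorname{tr}V_B=O_p(1)$.*

(iii) *If $\gamma>0$, then $n^{-1}\log\operatorname{tr}V_B\to\gamma$ in probability. Also $n^{-1}\log c^\top V_Bc\to\gamma$ in probability for every nonrandom sequence of unit vectors $c$.*

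*In particular, the exact bootstrap covariance has trace $O_p(1)$ if $\kappa<\kappa_c$, whereas $c^\top Vc=e^{n\Gamma(\kappa)+o_p(n)}$ diverges if $\kappa>\kappa_c$.*

PROOF. Let $P_B$ and $E_B$ refer to the empirical distribution of the resamples. Bounds on $E_*$ of nonnegative quantities pass to $E_B$ by Markov's inequality. Thus $P_B(|S|>p)\to1$ in probability, and Lemma 4 gives $E_B[|\beta^*|^2;|S|>p]=O_p(1)$. This proves (i), and shows that $m=E_B(\beta^*\mid|S|>p)$ has norm $O_p(1)$.

Put $\hat q=P_B(|S|=p\mid|S|\ge p)$, which is exponentially small w.h.p. Let $\mu$ and $D$ be the mean and the second moment matrix of $\beta^*-m$ over the saturated resamples, taken to be zero if there are none. Then

$$V_B=(1-\hat q)V_B^\circ+\hat qD-\hat q^2\mu\mu^\top,\qquad \mu\mu^\top\preceq D. \tag{2.5}$$

The frequencies $f_h=P_B(S=h)$ are independent of the data and have mean $q/M$. Hence $Ef_h^{1/2}\le(q/M)^{1/2}$. For finite $B$ we also have $f_h^{1/2}\le B^{1/2}f_h$, because $f_h$ is a multiple of $1/B$. By (2.1), Lemma 2, Markov's inequality and Lemma 1, w.h.p.

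$$\sum_hf_h|\beta_h|^2\le\Big(\sum_hf_h^{1/2}|\beta_h|\Big)^2\le n^C\min\{qM,\,Bq^2\}=e^{n\gamma+o(n)}.$$

Together with (2.5), this proves (ii) and the upper bounds in (iii).

For the lower bound, let $\gamma>0$, and take $s,\theta>0$ with $s+\theta<\gamma+I=\min\{H,b-I\}$. By Lemma 5, w.h.p.

$$P_*(|S|=p,\ |c^\top\beta^*|\ge e^{ns})\ge qe^{-n(s+\theta)}.$$

Since $B$ times the right side tends to infinity, the $P_B$-probability of this event is w.h.p. at least half of the right side. Also $P_B(|S|>p,\ |\beta^*|\le n)\ge1/2$ w.h.p. Writing the variance as half the mean squared difference of two independent copies, we obtain

$$c^\top V_Bc\ge\tfrac14\,qe^{-n(s+\theta)}(e^{ns}-n)^2=e^{n(s-\theta-I)+o(n)}.$$

Let $\theta\downarrow0$ and $s\uparrow\gamma+I$. ∎

**3. The limit law.** In this section $x_i$ is standard normal and $\sigma^2=E\varepsilon_1^2<\infty$. By rotational invariance we take $c$ to be the first coordinate vector. Multiplying each $(x_i,\varepsilon_i)$ by an independent random sign changes neither $\beta_h$ nor any least squares fit. So in Lemmas 7 and 8 we may suppose that the errors are symmetric.

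Write $X=(g,Z)$, where $g$ is the first column. Let $u_h\in\mathbb R^n$ be a unit vector supported on $h$ with $Z^\top u_h=0$. Up to sign it is unique, and it is uniformly distributed on the unit sphere of $\mathbb R^h$. Multiplying $X_h\beta_h=\varepsilon_h$ by $u_h$ gives

$$c^\top\beta_h=\frac{u_h^\top\varepsilon}{u_h^\top g}. \tag{3.1}$$

Given $Z$, the denominators are $M$ standard normal variables built from only $n$ independent ones. The next lemma controls their linear dependence. A subscript $F^c$ denotes restriction to the coordinates outside $F$.

LEMMA 6. *For each $k\ge1$ and $\delta>0$ there is $\eta>0$ for which the following holds w.h.p. Whenever $h_1,\dots,h_k$ and $F\subset\{1,\dots,n\}$ satisfy $|h_i\setminus h_j|\ge\delta n$ for $i\ne j$ and $|h_i\setminus F|\ge\delta n$ for all $i$,*

$$\Big|\Big(\sum_ia_iu_{h_i}\Big)_{F^c}\Big|\ge\eta|a|\qquad\text{for all }a\in\mathbb R^k.$$

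PROOF. We use induction, the case $k=0$ being empty. Work on the event that $\|Z\|\le3\sqrt n$ and that the assertion holds for $k-1$ with a constant $\eta_0\le1$.

The matrix $(u_{h_1},\dots,u_{h_k})$ has least singular value at least $\eta_0/2$. This is trivial for $k=1$. For $k\ge2$, given $a$, choose $i$ with $|a_i|$ least and apply the induction hypothesis to the other sets, with $F=h_i$.

Suppose that a unit vector $a$ violates the assertion, where $\eta\le\eta_0^2/32$. The induction hypothesis gives $\eta_0(1-a_i^2)^{1/2}\le\eta+|a_i|$, so $|a_i|\ge\eta_0/4$ for every $i$. Hence $Q=(a_1u_{h_1},\dots,a_ku_{h_k})$ has least singular value at least $\eta_0^2/8$. It has Frobenius norm one, and $Z^\top Q=0$.

Let $\mathcal E$ be the space of $n\times k$ matrices whose $i$th column is supported on $h_i$ and whose rows outside $F$ each sum to zero. Then $\dim\mathcal E\le kp-\delta n$, and $Q$ is within Frobenius distance $\eta$ of the unit ball of $\mathcal E$. Fix an $\eta$-net of this ball with at most $(3/\eta)^{kp-\delta n}$ points. Some net point $Q_0$ has least singular value at least $\eta_0^2/16$, while $Z^\top Q_0$ has Frobenius norm at most $6\eta\sqrt n$.

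For a fixed $Q_0$ with this singular value bound, $Z^\top Q_0$ has $p-1$ independent $N(0,Q_0^\top Q_0)$ rows. Multiplying the maximum of its density by the volume of the ball bounds the probability by $(C\eta)^{k(p-1)}$, where $C$ does not depend on $\eta$. There are at most $2^{(k+1)n}$ choices of the sets. The total probability is thus at most $C^n\eta^{\delta n-k}$, which tends to zero for small $\eta$. ∎

LEMMA 7. *The points $|c^\top\beta_h|/M$ converge in law to a Poisson process on $(0,\infty]$ with intensity $(2\sigma/\pi)y^{-2}\,dy$. Moreover,*

$$M^{-2}\sum_h(c^\top\beta_h)^2\to\frac{2\sigma^2}{\pi\chi_1^2}\quad\text{in law}.$$

PROOF. Call $h'\ne h$ a *neighbor* of $h$ if $|h\setminus h'|<\delta n$. Fix $\delta<\kappa(1-\kappa)/3$ so small that, for large $n$, each $h$ has at most $M^{1/4}$ neighbors. Call $h$ *regular* if, for every neighbor $h'$, all coordinates of $u_{h'}$ on $h'$ are at least $M^{-1/2}$ in absolute value. Each $h$ fails to be regular with probability at most $p^{3/2}M^{-1/4}\to0$.

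We first record two facts about $(Z,\varepsilon)$. The first is that, uniformly over pairs with $j=|h\setminus h'|\ge\delta n$,

$$u_h^\top u_{h'}=O_p(n^{-1/2}). \tag{3.2}$$

To see this, condition on $Z_T$, where $T=h\cap h'$ may be assumed nonempty. The row space of $Z_T$ has codimension $j-1$. So some combination $\zeta$ of the $j$ rows in $h\setminus T$, with a unit coefficient vector, lies in it. The coefficients depend only on the components orthogonal to the row space, and hence $\zeta$ is standard normal on that space.

The restriction of $u_h$ to $T$ is $(Z_TZ_T^\top)^{-1}Z_T\zeta$ times a factor of modulus at most one. The same holds for $h'$, with an independent $\zeta'$. The conditional second moment of $u_h^\top u_{h'}$ is therefore at most $\operatorname{tr}(Z_TZ_T^\top)^{-2}$. W.h.p. the least singular value of $Z_T$ is at least $(\sqrt{p-1}-\sqrt{p-j})/2$ (Davidson and Szarek, 2001), so this trace is $O_p(1/n)$. This proves (3.2).

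The second fact is that

$$M^{-1}\sum_h(u_h^\top\varepsilon)^2=O_p(1),\qquad M^{-1}\sum_h|u_h^\top\varepsilon|\to\sigma\sqrt{2/\pi}\quad\text{in probability}. \tag{3.3}$$

The first average has mean $\sigma^2$. For the second, draw $h,h'$ independently and uniformly. Then $|h\setminus h'|\ge2\delta n$ w.h.p., and the largest coordinates of $u_h$ and $u_{h'}$ tend to zero in probability. By (3.2) and Lindeberg's theorem, $u_h^\top\varepsilon$ and $u_{h'}^\top\varepsilon$ are asymptotically independent $N(0,\sigma^2)$ variables. So the average of $\min(|u_h^\top\varepsilon|,R)$ converges in mean square to the corresponding normal expectation. The truncation error has mean at most $\sigma^2/R$, and (3.3) follows.

Now condition on $(Z,\varepsilon)$. Let $J$ be a finite union of intervals bounded away from zero, and put $\nu=\int_Jy^{-2}dy$. Call $h$ a *hit* if $|c^\top\beta_h|/M\in J$. By (3.1), this means that $u_h^\top g$ lies in a set of Lebesgue measure $2\nu|u_h^\top\varepsilon|/M$. W.h.p. all these sets lie in $[-n/M,n/M]$. Let $U$ count the hits, and let $U_0$ count the *isolated* hits, those with no neighbor that is a hit.

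The $k$th factorial moment of $U_0$ is a sum over ordered tuples $(h_1,\dots,h_k)$ of distinct sets, no two of which are neighbors. By Lemma 6 with $F$ empty, the joint density of the $u_{h_i}^\top g$ is bounded uniformly over these tuples. So each term is at most

$$C\prod_i\big(|u_{h_i}^\top\varepsilon|/M\big). \tag{3.4}$$

Call a tuple *good* if its members are regular and, for $i\neq j$, both $|h_i\setminus h_j|\ge2\delta n$ and $|u_{h_i}^\top u_{h_j}|\le n^{-1/3}$. All but a fraction $o_p(1)$ of the $M^k$ tuples are good. By (3.3) and the Cauchy–Schwarz inequality, the sum of (3.4) over the others is $o_p(1)$. For a good tuple the joint density is $(1+o(1))(2\pi)^{-k/2}$ on $[-n/M,n/M]^k$. The probability that all its members are hits is thus

$$(1+o(1))\prod_i\big(\sqrt{2/\pi}\,\nu\,|u_{h_i}^\top\varepsilon|/M\big). \tag{3.5}$$

We claim that requiring isolation does not alter (3.5). Let $h'$ be a neighbor of $h_1$, say. Let $\Delta=|u_{h'}-\sum a_iu_{h_i}|$ be the distance from $u_{h'}$ to the span of the $u_{h_i}$. Lemma 6, applied to $h_2,\dots,h_k$ with $F=h_1\cup h'$, gives $|a_i|\le C\Delta$ for $i\ge2$. A coordinate in $h'\setminus h_1$ then gives $M^{-1/2}\le C\Delta$, by regularity.

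Given the $k$ values $u_{h_i}^\top g$, the variable $u_{h'}^\top g$ is normal with standard deviation $\Delta$. So $h'$ is a hit with conditional probability at most $CnM^{-1/2}$. There are at most $kM^{1/4}$ neighbors to consider, and the claim follows.

Summing (3.5) and using (3.3), we find that the $k$th conditional factorial moment of $U_0$ tends in probability to $(2\sigma\nu/\pi)^k$. The case $k=1$ also gives $E(U-U_0\mid Z,\varepsilon)\to0$. Thus $U$ is asymptotically Poisson, and its conditional mean converges.

By the criterion of Kallenberg (1973), convergence of the means on intervals and of the void probabilities on finite unions of intervals implies convergence to the Poisson process. We apply it conditionally, with rational endpoints, along subsequences on which the preceding limits hold almost surely. This proves the first assertion.

By (3.1), $P(|c^\top\beta_h|>My\mid Z,\varepsilon)\le|u_h^\top\varepsilon|/(My)$. So the sum of squares of the points below $\tau$ has conditional mean at most $2\tau M^{-1}\sum_h|u_h^\top\varepsilon|$, which is negligible as $\tau\downarrow0$. The full sum of squares therefore converges to that of the Poisson points. Its Laplace transform is

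$$\exp\Big\{-\frac{2\sigma}\pi\int_0^\infty(1-e^{-sy^2})\,y^{-2}dy\Big\}=\exp\{-2\sigma\sqrt{s/\pi}\}.$$

This is the Laplace transform of $2\sigma^2/(\pi\chi_1^2)$. ∎

The last lemma identifies (1.1) as the limit for $V^\circ$.

LEMMA 8. *For every loss in* (B)*, $nc^\top V^\circ c=O_p(1)$. For least squares, $nc^\top V^\circ c\to\sigma^2r(\kappa)$ in probability.*

PROOF. The law of $V^\circ$ is invariant under orthogonal conjugation. Hence $c^\top V^\circ c$ is distributed as $z^\top V^\circ z/|z|^2$, where $z$ is an independent standard normal vector. The first claim now follows from Theorem 1(i). For the second it suffices to show that, in probability,

$$\operatorname{tr}V^\circ\to\sigma^2\kappa r(\kappa),\qquad \operatorname{tr}\{(V^\circ)^2\}\to0. \tag{3.6}$$

Let $w,w'$ be two bootstrap weight vectors, either equal or independent, with diagonal matrices $W,W'$. W.h.p. all weights are at most $\log n$. The empirical law of the $(w_i,w_i')$ tends to that of two Poisson(1) variables, equal or independent accordingly. Let $\ell,\ell'$ be the corresponding variables in (1.1).

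Put $G=(X^\top WX)^{-1}$, let $G_i$ be the same matrix with row $i$ omitted, and define $G',G_i'$ likewise. By Lemma 3 all these matrices have norm $O(1/n)$ w.h.p., and $G-G_i$ has rank at most one. Put $\omega=n\operatorname{tr}GG'=O_p(1)$. Concentration of Gaussian quadratic forms gives, w.h.p. and uniformly in $i$,

$$x_i^\top G_ix_i=\operatorname{tr}G+O(n^{-1/3}),\qquad nx_i^\top G_iG_i'x_i=\omega+O(n^{-1/3}).$$

Also $Gx_i=G_ix_i/(1+w_ix_i^\top G_ix_i)$. Substitution in the identity $p=\sum w_ix_i^\top Gx_i$ shows that $\operatorname{tr}G\to\lambda$. Substitution in $\operatorname{tr}G=\sum w_i'x_i^\top GG'x_i$ then shows that $\omega\to\lambda^2/(\kappa-E\ell\ell')$.

The inner product of the two fits is $\varepsilon^\top Q\varepsilon$, where $Q=WXGG'X^\top W'$. The same substitution gives

$$\operatorname{tr}Q\to E\ell\ell'/(\kappa-E\ell\ell').$$

Moreover, $\|Q\|=O_p(n^{-1}\log^2n)$ and $\sum|Q_{ii}|=O_p(1)$. The off-diagonal part of $\varepsilon^\top Q\varepsilon$ thus has vanishing conditional variance, and the weak law for weighted sums applies to the diagonal part. Hence $\varepsilon^\top Q\varepsilon-\sigma^2\operatorname{tr}Q\to0$.

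It follows that independent bootstrap fits $\beta_1^*,\dots,\beta_4^*$ satisfy, in probability,

$$\tfrac12|\beta_1^*-\beta_2^*|^2\to\sigma^2\Big\{\frac{E\ell^2}{\kappa-E\ell^2}-\frac\kappa{1-\kappa}\Big\}=\sigma^2\kappa r(\kappa),$$

$$\tfrac14\{(\beta_1^*-\beta_2^*)^\top(\beta_3^*-\beta_4^*)\}^2\to0.$$

By (2.2), conditioning on $|S|\ge\kappa'n$ changes $V^\circ$ by an exponentially small amount. Under that conditioning, the bootstrap means of the two left sides are the trace of the covariance matrix and the trace of its square. Their bootstrap second moments are $O_p(1)$ by (2.3). Uniform integrability now gives (3.6). ∎

THEOREM 2. *Let the regressors be standard normal, let $\sigma^2=E\varepsilon_1^2<\infty$, and let $p/n\to\kappa\in(0,1-e^{-1})$. For every loss in* (B) *and every nonrandom sequence of unit vectors $c$,*

$$\frac{n\,c^\top Vc}{\sigma^2}=R_n+A(\kappa)\,e^{n\Gamma(p/n)}\,L_n,\qquad A(\kappa)=\frac1{\pi^2\kappa(1-\kappa)\sqrt{1+t-1/\kappa}},$$

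*where $R_n=O_p(1)$ and $L_n\to1/\chi_1^2$ in law. For least squares, $R_n\to r(\kappa)$ in probability.*

PROOF. Use (2.5) with $B=\infty$, so that $\hat q\sim q$. Put $R_n=n(1-\hat q)c^\top V^\circ c/\sigma^2$, to which Lemma 8 applies. The remaining terms of (2.5) contribute

$$(1+o(1))\,\frac qM\sum_h(c^\top\beta_h-c^\top m)^2$$

to $c^\top Vc$. We have $|m|=O_p(1)$, while $M^{-1}\sum(c^\top\beta_h)^2\to\infty$ in probability by Lemma 7. So dropping $m$ costs a factor $1+o_p(1)$. By Lemma 7 again, the contribution divided by $2\sigma^2qM/\pi$ converges in law to $1/\chi_1^2$. Finally, Lemma 1 gives $2nqM/\pi\sim A(\kappa)e^{n\Gamma(p/n)}$. ∎

**4. Some remarks.** In the setting of Theorem 2 the transition takes place over a bounded number of regressors. If $p-\kappa_cn\to s$ along a sequence of sample sizes, then for least squares

$$nc^\top Vc/\sigma^2\to r(\kappa_c)+A(\kappa_c)e^{s\Gamma'(\kappa_c)}/\chi_1^2\quad\text{in law}.$$

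Each added regressor multiplies the scale of the random term by $e^{\Gamma'(\kappa_c)}\approx131$. In particular, in this setting (1.1) is the limit of $nc^\top Vc/\sigma^2$ for least squares if and only if $p-\kappa_cn\to-\infty$. Ghosh et al. recall that a random limit for the jackknife variance of the median was taken as evidence in favor of the bootstrap. Here the bootstrap has a random limit of its own, with infinite mean.

No tail condition can prevent the divergence, since (A) and (B) allow bounded errors and uniform regressors. Nor can any rule for unidentified resamples prevent it: under any such rule the covariance is at least $P_*(|S|\ge p)V$. Theorem 1(i) supplies a repair with no tuning constant, namely to discard every resample that has no more distinct observations than parameters. This keeps the trace bounded in probability for all $\kappa<1-e^{-1}$. It does not remove the constant-factor bias described by (1.1).

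Like the example of Ghosh et al., the divergence is caused by rare resamples. By Theorem 1(ii), a simulation with subexponentially many replications does not diverge. For $\kappa>\kappa_c$, however, such a simulation does not approximate $V$. Its output diverges once $n^{-1}\log B$ has a limit greater than $2I(\kappa)$, and this exponent tends to zero as $\kappa\uparrow1-e^{-1}$.

Three questions are left open. Condition (A) excludes purely discrete designs. The limit law is proved only for Gaussian regressors. For median regression we have shown that $R_n$ is bounded in probability, but have not identified its limit.

**REFERENCES**

ADAMCZAK, R., LITVAK, A. E., PAJOR, A. and TOMCZAK-JAEGERMANN, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* **23** 535–561.

BABU, G. J. (1986). A note on bootstrapping the variance of sample quantile. *Ann. Inst. Statist. Math.* **38** 439–443.

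BALAN, R. and WANG, Y. (2015). Invertibility and robustness of phaseless reconstruction. *Appl. Comput. Harmon. Anal.* **38** 469–488.

BELLEC, P. C. and KORIYAMA, T. (2024). Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070.

BORGS, C., CHAYES, J. and PITTEL, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* **19** 247–288.

BOVIER, A. and KURKOVA, I. (2006). Local energy statistics in disordered systems: a proof of the local REM conjecture. *Comm. Math. Phys.* **263** 513–533.

CLARTÉ, L., VANDENBROUCQUE, A., DALLE, G., LOUREIRO, B., KRZAKALA, F. and ZDEBOROVÁ, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

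EL KAROUI, N. and PURDOM, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5) 1–66.

GHOSH, M., PARR, W. C., SINGH, K. and BABU, G. J. (1984). A note on bootstrapping the sample median. *Ann. Statist.* **12** 1130–1135.

GONÇALVES, S. and WHITE, H. (2005). Bootstrap standard error estimates for linear regression. *J. Amer. Statist. Assoc.* **100** 970–979.

HAHN, J. and LIAO, Z. (2021). Bootstrap standard error estimates and inference. *Econometrica* **89** 1963–1977.

KALLENBERG, O. (1973). Characterization and convergence of random measures and point processes. *Z. Wahrsch. verw. Gebiete* **27** 9–21.

KATO, K. (2011). A note on moment convergence of bootstrap M-estimators. *Statist. Decisions* **28** 51–61.

RUDELSON, M. and VERSHYNIN, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594–9617.

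SHAO, J. (1992). Bootstrap variance estimators with truncation. *Statist. Probab. Lett.* **15** 95–101.

SHMALO, Y. (2026). Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. Preprint (cited from memory).

YIN, Y. Q., BAI, Z. D. and KRISHNAIAH, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* **78** 509–521.
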